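\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\gd}{\text{\rm gd}}
\newcommand{\ed}{\text{\rm ed}}
\newcommand{\tr}{\text{\rm tr}}
\newcommand{\ran}{\text{\rm ran}\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Gram dimension, continuous rank certificates and the strong Arnold property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Gram dimension $\gd(G)$, the Euclidean realizable dimension $\ed(G)$ and van der Holst's parameter $\nu^=(G)$ satisfy $\nu^=(G)\le \ed(G)+1\le \gd(G)$. It is not known whether the three quantities always agree. We identify exactly what separates the outer two. A graph on $n$ nodes has $\gd(G)\ge n-k$ when, for some completable partial matrix, every positive semidefinite completion $X$ becomes definite after adding a term $CC^T$ with $C\in\oR^{n\times k}$. We prove that $\nu^=(G)\ge n-k$ if and only if, for some such partial matrix, $C$ can be chosen continuously in $X$. We deduce that the three quantities agree whenever $\gd(G)\ge n-3$, which answers the suspension question of Laurent and Varvitsiotis for these graphs. We also show that $\nu^=(G)$ is determined, for every graph, by the Gram dimensions of the joins of $G$ with two disjoint cliques. The question of equality for all graphs remains open.
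\end{abstract}

\section{Introduction}

Let $G=(V=[n],E)$ be a graph. A \emph{$G$-partial matrix} is a vector $a\in\oR^{V\cup E}$, which prescribes the diagonal and the edge entries of a symmetric matrix. We write $S(G,a)$ for the set of its positive semidefinite (psd) completions, and $\SSS_+(G)$ for the set of those $a$ with $S(G,a)\ne\emptyset$. Laurent and Varvitsiotis \cite{LV12} introduced the \emph{Gram dimension}
$$\gd(G)=\max_{a\in\SSS_+(G)}\ \min_{X\in S(G,a)}\text{rank}\,X,$$
which bounds the rank needed to solve any semidefinite program with sparsity pattern $G$ and attained optimum.

They compared it with two older parameters. The \emph{realizable dimension} $\ed(G)$ of Belk and Connelly \cite{Belk,BC} is the least $d\ge 0$ such that all edge lengths that occur in some Euclidean space also occur in $\oR^d$. The parameter $\nu^=(G)$ of van der Holst \cite{H03} is the largest corank of a psd matrix $M$ that vanishes on the non-edges of $G$ and has the \emph{strong Arnold property}: no nonzero symmetric $Z$ vanishing on $V\cup E$ satisfies $ZM=0$. Let $\nabla G$ be the graph $G$ with one new node adjacent to all others. By \cite{LV12} and by the work of Oba and Tanigawa \cite{OT},
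\begin{equation}\label{chain}
\nu^=(G)\ \le\ \ed(G)+1\ \le\ \gd(G)\ =\ \ed(\nabla G).
\end{equation}
The question left open in \cite{LV12} is whether $\ed(\nabla G)=\ed(G)+1$. This would follow from the min-max relation $\gd(G)=\nu^=(G)$.

For each $k\le 4$, the classes $\gd\le k$ and $\nu^=\le k$ have the same forbidden minors \cite{H03,LV12}. Hence equality holds throughout (\ref{chain}) when $\gd(G)\le 5$. The proof rests on a structure theorem and on a separate analysis of two sporadic graphs. For arbitrary graphs, the closest earlier result is \cite[Theorem 5.9]{LV13}, which expresses $\nu^=(G)$ as the largest Gram dimension of a partial matrix satisfying a nondegeneracy condition. The difficulty is to \emph{produce} nondegeneracy, knowing only that some partial matrix has no completion of low rank. We show that continuity is enough to do this.

\begin{definition}
A $k$-certificate for $a\in\SSS_+(G)$ is a map $C:S(G,a)\to\oR^{n\times k}$ such that $X+C(X)C(X)^T$ is positive definite for all $X\in S(G,a)$.
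\end{definition}

A $k$-certificate exists exactly when all completions have corank at most $k$. Thus $\gd(G)\ge n-k$ if and only if some $a\in\SSS_+(G)$ has a $k$-certificate. Below, $G\vee 2K_k$ is the graph obtained by adding to $G$ two disjoint cliques of size $k$, each completely joined to $G$, with no edge between them.

\medskip
\noindent{\bf Main Theorem.} {\em Let $G$ be a graph on $n$ nodes and let $k\ge 0$.
\begin{itemize}
\item[(i)] $\nu^=(G)\ge n-k$ if and only if some $a\in\SSS_+(G)$ has a continuous $k$-certificate.
\item[(ii)] $\gd(G)-\nu^=(G)\le\max\{0,\,n-\gd(G)-3\}$. In particular, if $\gd(G)\ge n-3$, then $\gd(G)=\nu^=(G)$ and $\ed(\nabla G)=\ed(G)+1$.
\item[(iii)] $\nu^=(G)\ge n-k$ if and only if $\gd(G\vee 2K_k)=n+k$, if and only if $\ed(G\vee 2K_k)=n+k-1$.
\end{itemize}}

Parts (i) and (iii) describe $\nu^=$ for every graph in terms of completions alone, with no transversality condition. By (i), the relation $\gd=\nu^=$ becomes a problem of continuous selection. We do not solve that problem in general. Theorem \ref{thmgap} sharpens (ii) and gives further cases of equality.

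The graphs covered by (ii) are not combinatorially simple. Deciding whether $\gd(G)\ge n-3$ includes deciding whether a point-line configuration has a nonsingular real realization (Example \ref{exconf}). Accordingly, our proofs do not use forbidden minors.

Topological arguments have been used for eigenvalue multiplicities and rank bounds by Friedland and Loewy \cite{FL}, Barvinok \cite{Bar01}, and Gutkin, Jonckheere and Karow \cite{GJK}. A degree argument of this kind yields a solution of a system of quadratic equations, whereas the strong Arnold property asks for a \emph{nonsingular} solution. Our main step shows that the singular solutions contribute zero to the degree modulo 2. It uses the mod 2 fundamental classes of real algebraic varieties, in the manner of Borel and Haefliger \cite{BH}.

\subsubsection*{Contents of the paper.}
Section \ref{secprelim} restates the problem for linear spaces of matrices and reduces part (i) to Theorem \ref{thmcert}, which is proved in Section \ref{seccert}. Parts (ii) and (iii) are proved in Sections \ref{secdense} and \ref{secjoin}. Section \ref{secconcl} describes what remains open.

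\section{Preliminaries}\label{secprelim}

\subsection{Basic definitions and properties}

We use the trace inner product and its norm on all matrix spaces, and $\SSS^n$ denotes the symmetric $n\times n$ matrices. Throughout, $W\subseteq\SSS^n$ is a linear space of matrices of trace zero. We call $W$ \emph{hollow} if all its members have zero diagonal. For $A\succeq 0$ and a subspace $U\subseteq\oR^n$, set
$$F(W,A)=\{X\in A+W: X\succeq 0\},\qquad W_U=\{Z\in W: Zu=0\ \ \forall u\in U\}.$$
The set $F(W,A)$ is convex, and it is compact since the trace is constant on it.

\begin{definition}
Let $c(W)$ be the least $k$ such that, for some $A\succeq 0$, all matrices in $F(W,A)$ have corank at most $k$. Let $r(W)$ be the least rank of a matrix $M\succeq 0$ with $M\perp W$ and $W_{\ran M}=0$.
\end{definition}

The choice $M=I$ shows that $r(W)\le n$, and clearly $r(W')\le r(W)$ for $W'\subseteq W$. Let $W(G)$ be the hollow space of symmetric matrices vanishing on $V\cup E$. Then
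$$\gd(G)=n-c(W(G)),\qquad \nu^=(G)=n-r(W(G)).$$

\begin{lemma}\label{lembasic}
\begin{itemize}
\item[(a)] Every open set containing $F(W,A)$ contains $F(W,A+\epsilon I)$ for all small $\epsilon>0$. In particular, $c(W)$ is attained by some $A\succ 0$, and $c(W)=0$ only if $W=0$.
\item[(b)] Suppose that all matrices in $F(W,A)$ have corank at most $k$. If $X\in F(W,A)$ and $U\subseteq\ker X$, then $c(W_U)\le k-\dim U$.
\item[(c)] Let $c(W)\le k$ and let $b$ be a nonzero linear functional on $W$. There is a matrix $M\succeq 0$, of some rank $\rho$ with $1\le\rho\le k$, such that $\la M,Z\ra=b(Z)$ for all $Z\in W$ and $c(W_{\ran M})\le k-\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sets $F(W,A+\epsilon I)$, $0\le\epsilon\le 1$, are uniformly bounded, and their limit points as $\epsilon\to 0$ lie in $F(W,A)$. Having corank at most $k$ is an open condition. If $A\succ 0$ and $W\ne 0$, the boundary of $F(W,A)$ in $A+W$ is nonempty and consists of singular matrices.

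(b) Let $\Pi$ be the orthogonal projector onto $U$ and let $Z\in W_U$. The matrix $X+\Pi+Z$ is psd if and only if $X+Z$ is, and its corank is smaller by $\dim U$.

(c) Take $A\succ 0$ attaining $c(W)$ and let $X$ minimize $b(X-A)$ over $F(W,A)$. This program is strictly feasible. By duality there is $M\succeq 0$ representing $b$ on $W$ with $MX=0$. As $b\ne 0$ we have $M\ne 0$, and (b) applies to $U=\ran M$.
\qed\end{proof}

\subsection{Characterizing the parameter $\nu^=(G)$}

The following result is proved in Section \ref{seccert}.

\begin{theorem}\label{thmcert}
Let $A\succeq 0$ and let $C:F(W,A)\to\oR^{n\times k}$ be a continuous map with $X+C(X)C(X)^T\succ 0$ for all $X\in F(W,A)$. Then $r(W)\le k$.
\end{theorem}

It implies that $r$ behaves well under facial reduction \cite{BW}.

\begin{corollary}\label{corface}
If $M\succeq 0$, $M\perp W$ and $U=\ran M$, then $r(W)\le\dim U+r(W_U)$.
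\end{corollary}

\begin{proof}
Let $M'$ attain $r(W_U)$, set $U'=U+\ran M'$, and let $A$ be the orthogonal projector onto $(U')^\perp$. Take $X=A+Z\in F(W,A)$. Since $\la X,M\ra=\la A,M\ra=0$, we get $XM=0$ and so $Z\in W_U$. Then $\la X,M'\ra=0$, so $ZM'=0$ and $Z=0$. Thus $F(W,A)=\{A\}$, and Theorem \ref{thmcert} applies with a basis of $U'$ as the columns of $C$.
\qed\end{proof}

\noindent{\em Proof of part (i) of the Main Theorem.}
Sufficiency is Theorem \ref{thmcert} for $W=W(G)$. Conversely, let $M=CC^T$ attain $\nu^=(G)$, where $C\in\oR^{n\times k}$, and let $A$ be the orthogonal projector onto $\ker M$. As observed in \cite{LV12}, $F(W(G),A)=\{A\}$: any member $X$ satisfies $\la X,M\ra=0$, hence $(X-A)M=0$. So the constant map $C$ is a certificate.\qed

\subsection{Links to Euclidean graph realizations}

The first inequality in (\ref{chain}) follows from \cite{OT}; see also \cite{CGT}. We include a short proof.

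\begin{lemma}
For every graph $G$, $\nu^=(G)\le\ed(G)+1$.
\end{lemma}

\begin{proof}
Let $M$ attain $\nu^=(G)=d+1$. Delete the nodes at which all vectors of $\ker M$ vanish. As $M\succeq 0$, this preserves the corank and the strong Arnold property, and it does not increase $\ed$. Some kernel vector now has no zero entry, so after a diagonal scaling $M\mathbf 1=0$. Then $\ker M$ is spanned by $\mathbf 1$ and the coordinates of points $x_i$ that affinely span $\oR^d$.

Let the points $x'_i$ have the same edge lengths, and set $Z_{ij}=\|x_i'-x_j'\|^2-\|x_i-x_j\|^2$. Then $M_{ij}Z_{ij}=0$ for all $i,j$. Summing over $i$ and $j$ shows that $M$ is orthogonal to the Gram matrix of the $x_i'$. Hence the coordinates of the $x_i'$ also lie in $\ker M$. Summing over $j$ alone now gives $Mh=0$, where $h_i=\|x_i'\|^2-\|x_i\|^2$. It follows that $MZ=0$, so $Z=0$. Thus the $x_i'$ are congruent to the $x_i$, and $\ed(G)\ge d$.
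\qed\end{proof}

\section{Continuous certificates give the strong Arnold property}\label{seccert}

In this section we prove Theorem \ref{thmcert}. Extend $C$ continuously to $\SSS^n$. By Lemma \ref{lembasic}(a) we may then assume $A\succ 0$. Set $F=F(W,A)$ and $s=\dim W$. We may assume $s\ge 1$, and so $k\ge 1$.

\subsection{Sketch of the proof}

We look for $M$ in the form $PP^T$ with $P\in\oR^{n\times k}$. Call $P$ a \emph{zero} if $PP^T\perp W$. Call a zero \emph{singular} if $ZP=0$ for some nonzero $Z\in W$. We need a nonsingular zero.

If $C$ is constant, one minimizes $\tr(C^TX^{-1}C)$ over the interior of $F$ and takes $P=X^{-1}C$. This is a zero by the optimality condition. If $ZP=0$, the function is constant along the chord of $F$ through $X$ in direction $Z$. That is impossible, since it tends to infinity at the boundary.

If $C$ is only continuous, the map $X\mapsto X^{-1}C(X)$ still meets the set of zeros by a degree argument, but it may do so at a singular one. For each direction $Z$ we therefore modify the map along the chords parallel to $Z$, so that it avoids all zeros annihilated by $Z$. We then let $Z$ vary algebraically along the set of zeros, and find that the degree would be even if all zeros were singular.

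\subsection{A map for each direction}

Choose $\delta>0$ such that $A\succeq\delta I$ and, for all $X\in F$,
$$X+C(X)C(X)^T\succeq\delta I,\qquad \|C(X)\|\le 1/\delta.$$
Set $\tau=(n+\delta^{-3})/\delta$ and
$$B=\{X\in A+W:\ X\succ 0,\ \tr X^{-1}\le\tau+1\}.$$
This is a compact convex body of dimension $s$, with $A$ in its interior. Its boundary $\partial B$ is given by $\tr X^{-1}=\tau+1$.

\begin{lemma}\label{lemmap}
There is a continuous map $P:B\times(W\setminus\{0\})\to\oR^{n\times k}$, whose value $P(X,Z)$ depends only on $X$ and the line $\oR Z$, with the following properties.
\begin{itemize}
\item[(a)] If $X\in\partial B$, then $P=P(X,Z)$ equals $X^{-1}C(X)$, and $\la A-X,PP^T\ra>0$.
\item[(b)] The matrix $P=P(X,Z)$ never satisfies both $PP^T\perp W$ and $ZP=0$. In particular, it is never the zero matrix.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a continuous function $\chi:B\to[0,1]$ that equals 1 where $\tr X^{-1}\le\tau$ and vanishes on $\partial B$. Given $X$ and $Z$, scale $Z$ so that $S=X^{-1/2}ZX^{-1/2}$ has spectral radius 1. Then $X-tZ\in F$ for all $t\in[-1,1]$. Choose a basis $w_1,\ldots,w_n$ of $\oR^n$ that is orthonormal for the form $X$ and satisfies $Zw_j=\lambda_jXw_j$. Then $\max_j|\lambda_j|=1$ and $\sum_jw_jw_j^T=X^{-1}$. Define
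$$X_j=X-\chi(X)\lambda_jZ\in F,\qquad \varphi_j=C(X_j)^Tw_j,\qquad P(X,Z)=\sum_{j=1}^n w_j\varphi_j^T.$$

In terms of the spectral projectors $\Pi_\lambda$ of $S$,
$$P(X,Z)=X^{-1/2}\sum_\lambda\Pi_\lambda\Phi(\lambda),\qquad \Phi(\lambda)=X^{-1/2}C\bigl(X-\chi(X)\lambda Z\bigr).$$
Hence $P$ depends neither on the basis nor on the sign of $Z$. The sum $\sum_\lambda\Pi_\lambda\Phi(\lambda)$ is jointly continuous in $S$ and in the function $\Phi$, taken with the uniform norm on $[-1,1]$. Indeed, it is linear in $\Phi$ with a bound independent of $S$, and for a polynomial $\Phi(\lambda)=\sum_i\lambda^i\Phi_i$ it equals $\sum_iS^i\Phi_i$. So $P$ is continuous.

We have $\la X,PP^T\ra=\sum_j\|\varphi_j\|^2$ and $X_jw_j=(1-\chi(X)\lambda_j^2)Xw_j$. By the choice of $\delta$,
\begin{equation}\label{eqw}
\delta\|w_j\|^2\ \le\ 1-\chi(X)\lambda_j^2+\|\varphi_j\|^2\qquad(j\in[n]).
\end{equation}
We claim that $\tr X^{-1}\le\tau$ whenever the following two conditions hold:
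\begin{equation}\label{eqcond}
\text{for each $j$, $\varphi_j=0$ or $X_j=X$;}\qquad \la A-X,PP^T\ra\le 0.
\end{equation}
The first condition gives $\la X,PP^T\ra=\la P,C(X)\ra$. Together with the second,
$$\delta\|P\|^2\le\la A,PP^T\ra\le\la X,PP^T\ra\le\|P\|/\delta,$$
so that $\la X,PP^T\ra\le\delta^{-3}$. Summing (\ref{eqw}) over $j$ gives $\delta\,\tr X^{-1}\le n+\delta^{-3}$, which is the claim.

If $X\in\partial B$, then $X_j=X$ for all $j$, so $P=X^{-1}C(X)$. Since $\tr X^{-1}>\tau$, the second condition in (\ref{eqcond}) fails. This proves (a).

Now suppose that $PP^T\perp W$ and $ZP=0$. As $ZP=\sum_j\lambda_jXw_j\varphi_j^T$, we have $\varphi_j=0$ whenever $\lambda_j\ne 0$. Since $A-X\in W$, both conditions in (\ref{eqcond}) hold, and thus $\chi(X)=1$. For an index $j$ with $|\lambda_j|=1$, the right hand side of (\ref{eqw}) is then zero. This contradiction proves (b).
\qed\end{proof}

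\subsection{The parity argument}

All homology and cohomology groups have coefficients in $\oZ/2$. Let $\PP$ be the real projective space of $\oR^{n\times k}$, of dimension $m=nk-1$, and let $\PP(W)$ be that of $W$. With $\pi_W$ the orthogonal projection onto $W$, define
$$q:\PP\to W,\qquad q([P])=\pi_W(PP^T)/\|P\|^2.$$
Fix a nonzero $Z_0\in W$ and set
$$g:B\to\PP,\quad g(X)=[P(X,Z_0)],\qquad \Gamma=g(\partial B).$$

By Lemma \ref{lemmap}(a), $q$ does not vanish on $\Gamma$, and on $\partial B$ the map $q\circ g$ is homotopic in $W\setminus\{0\}$ to $X\mapsto A-X$. So $q\circ g$ has odd degree over every point near $0$. In particular the image of $q$ has interior points, which shows that $e=m-s\ge 0$.

The intersection number with the singular disc $g:(B,\partial B)\to(\PP,\Gamma)$ is a homomorphism
$$\kappa:H_e(\PP\setminus\Gamma)\to\oZ/2.$$
If $v$ is a regular value of $q$ close to $0$, then $q^{-1}(v)$ is a closed $e$-manifold in $\PP\setminus\Gamma$. Its intersection number with $g$ is the degree of $q\circ g$ over $v$. Therefore
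\begin{equation}\label{eqodd}
\kappa([q^{-1}(v)])=1.
\end{equation}

\begin{lemma}\label{lemeven}
Let $N$ be a closed manifold of dimension $e$. Let $y:N\to q^{-1}(0)$ and $z:N\to\PP(W)$ be continuous maps such that the matrix product $z(x)y(x)$ vanishes for all $x\in N$. Then $\kappa(y_*[N])=0$.
\end{lemma}

\begin{proof}
The maps $(x,X)\mapsto P(X,Z_0)$ and $(x,X)\mapsto P(X,z(x))$ agree on $N\times\partial B$. Gluing two copies of $B$ along $\partial B$, we obtain a map
$$f:N\times S^s\to\oR^{n\times k}\setminus\{0\}$$
on a closed manifold of dimension $m$. Regard $y$ as a map on $N\times S^s$, and consider the coincidence number of $y$ and $[f]$ as maps to $\PP$. The first copy of $N\times B$ contributes $\kappa(y_*[N])$. The second copy contains no coincidence, by Lemma \ref{lemmap}(b).

Let $\omega$ generate $H^1(\PP)$. The diagonal of $\PP\times\PP$ is dual to $\sum_{i=0}^m\omega^i\times\omega^{m-i}$. So the coincidence number is the value of
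$$\sum_{i=0}^m (y^*\omega)^i\,([f]^*\omega)^{m-i}$$
on the fundamental class of $N\times S^s$. Now $[f]^*\omega=0$, because $[f]$ lifts to the sphere covering $\PP$. Also $(y^*\omega)^m=0$, because $y$ factors through $N$ and $e<m$. Hence the sum vanishes.
\qed\end{proof}

For the next lemma we use two standard facts on varieties over $\oR$.

The first is Hironaka's theorem \cite{Hir}. Let $t$ be a regular function on a variety $Y$, not identically zero on any component. Then there is a proper birational morphism from a nonsingular variety onto $Y$, which is an isomorphism over the nonsingular points with $t\ne 0$, and on whose source the divisor of $t$ has nonsingular components with normal crossings. Likewise, a rational map from a nonsingular projective variety to a projective space becomes a morphism on a nonsingular projective birational model mapping onto it.

The second is that the real points of a nonsingular irreducible variety, if there are any, are Zariski dense and form a manifold of the same dimension \cite{BCR}. A birational morphism between nonsingular projective varieties is a bijection on real points outside subsets of smaller dimension, so it preserves the mod 2 fundamental class of the real locus.

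\begin{lemma}\label{lemlimit}
Assume that all zeros are singular. Then there are regular values $v$ of $q$, arbitrarily close to $0$, such that $[q^{-1}(v)]\in H_e(\PP\setminus\Gamma)$ is a finite sum of classes $y_*[N]$ of the kind considered in Lemma \ref{lemeven}.
\end{lemma}

\begin{proof}
The critical values of $q$ form a semialgebraic set of measure zero, so they lie in a proper algebraic subset of $W$. Choose a line $\oR b$ not contained in that subset. For small $\epsilon>0$, the point $tb$ is a regular value for $0<t\le\epsilon$, and $q^{-1}(tb)$ misses $\Gamma$ for $0\le t\le\epsilon$. Set
$$Y_+=\{([P],t):\ \pi_W(PP^T)=t\|P\|^2b,\ \ 0<t\le\epsilon\},$$
and let $Y$ be the Zariski closure of $Y_+$ in the product of projective $m$-space and the affine line. The variety $Y$ has pure dimension $e+1$ and is nonsingular along $Y_+$.

Apply Hironaka's theorem to obtain $\widetilde Y\to Y$, and write the divisor of $t$ on $\widetilde Y$ as $\sum_i m_iD_i$. Each $D_i$ is a nonsingular irreducible projective variety of dimension $e$. We identify $Y_+$ with the set of real points of $\widetilde Y$ where $0<t\le\epsilon$. Its closure is compact and semialgebraic, so it defines a mod 2 chain of dimension $e+1$. This chain is mapped into $\PP\setminus\Gamma$.

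Near a general real point of $D_i$, the function $t$ is a unit times the $m_i$-th power of a local equation of $D_i$. So $Y_+$ lies on exactly one side of $D_i(\oR)$ when $m_i$ is odd, and on both sides or on neither when $m_i$ is even. Taking the boundary of the chain gives
$$[q^{-1}(\epsilon b)]=\sum_{m_i\text{ odd}}(y_i)_*[D_i(\oR)]\quad\text{in }H_e(\PP\setminus\Gamma),$$
where $y_i$ is the map from $D_i$ to projective $m$-space.

Fix $i$ with $D_i(\oR)\ne\emptyset$. For real $x\in D_i$ we have $q(y_i(x))=0$. By assumption, the linear map $Z\mapsto Zy_i(x)$ on $W$ is then not injective. The real points are Zariski dense, so this map has a kernel over the function field of $D_i$. A nonzero kernel vector defines a rational map $z$ from $D_i$ to the projective space of $W$, with $z\,y_i=0$. Pass to a nonsingular projective birational model $D_i'\to D_i$ on which $z$ is a morphism. The identity $z\,y_i=0$ holds on all of $D_i'$. Hence $N=D_i'(\oR)$ is as in Lemma \ref{lemeven}, and it represents $(y_i)_*[D_i(\oR)]$.
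\qed\end{proof}

If all zeros were singular, Lemmas \ref{lemeven} and \ref{lemlimit} would contradict (\ref{eqodd}). So there is a nonsingular zero $P$, and $M=PP^T$ shows that $r(W)\le k$. This proves Theorem \ref{thmcert}.

\section{Equality for graphs of large Gram dimension}\label{secdense}

In this section we prove the following sharper form of part (ii).

\begin{theorem}\label{thmgap}
Let $G$ be a graph on $n$ nodes, and let $\alpha$ be the largest size of a stable set consisting of nodes of degree at most $\gd(G)-2$. If $\alpha\le 1$, then $\gd(G)=\nu^=(G)$. In all cases,
$$\gd(G)-\nu^=(G)\le\max\{0,\ n-\gd(G)-\alpha-1\}.$$
\end{theorem}

\subsection{Bounds for hollow spaces}

\begin{lemma}\label{lemone}
If $W$ is hollow and $c(W)\le 1$, then $r(W)\le 1$.
\end{lemma}

\begin{proof}
We may assume $s=\dim W\ge 1$. Let $A\succ 0$ attain $c(W)$ and set $F=F(W,A)$. Every matrix in $\partial F$ has corank exactly 1, so the kernels form a line bundle over $\partial F\cong S^{s-1}$. If $s\ne 2$, this bundle is trivial. Let $C(X)$ be a continuous unit kernel vector on $\partial F$, and extend $C$ continuously to a map $F\to\oR^n$. The interior points of $F$ are positive definite, so Theorem \ref{thmcert} gives $r(W)\le 1$.

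In the exceptional case $s=2$ we argue directly. Let $e_1,\ldots,e_n$ be the standard basis. If $Z\mapsto Ze_i$ is injective on $W$ for some $i$, take $M=e_ie_i^T$. Otherwise, for each $i$ we can write $Ze_i=\ell_i(Z)w_i$, with a linear functional $\ell_i$ on $W$ and a fixed vector $w_i\ne 0$. As $s=2$, two of these functionals, say $\ell_i$ and $\ell_j$, are independent. The entry $Z_{ij}$ is a multiple of both, so it vanishes on $W$. The vectors $w_i$ and $w_j$ have disjoint supports, since a common index $h$ would make both $\ell_i$ and $\ell_j$ multiples of $\ell_h$. So $u=e_i+e_j$ satisfies $u^TZu=0$ for all $Z\in W$, and $Zu=0$ only for $Z=0$. Take $M=uu^T$.
\qed\end{proof}

\begin{lemma}\label{lemtwice}
If $W$ is hollow and $c(W)\le k$, then $r(W)\le k+\max\{0,k-1\}$.
\end{lemma}

\begin{proof}
We use induction on $k$. The cases $k=0,1$ are Lemmas \ref{lembasic}(a) and \ref{lemone}. Let $k\ge 2$ and $W\ne 0$. Choose $u\in\oR^n$ such that $b(Z)=-u^TZu$ is nonzero on $W$, and let $M$ and $\rho$ be given by Lemma \ref{lembasic}(c). The psd matrix $M+uu^T$ is orthogonal to $W$, and its range contains $\ran M$. By Corollary \ref{corface},
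$$r(W)\le\rho+1+r(W_{\ran M}).$$
If $\rho=k$, the right hand side equals $k+1\le 2k-1$. If $\rho<k$, by induction it is at most $\rho+1+2(k-\rho)-1\le 2k-1$.
\qed\end{proof}

\subsection{Nodes of small degree}

Fix $k\ge 0$. Let $H$ be the complement of $G$, let $N(i)$ be the neighborhood of $i$ in $H$, and set
$$T=\{i\in V:|N(i)|>k\}.$$
For $k=n-\gd(G)$, these are the nodes of degree at most $\gd(G)-2$ in $G$. The next lemma shows that their vectors can be shortened without creating a completion of low rank.

\begin{lemma}\label{lemshrink}
Suppose that all psd completions of $a$ have corank at most $k$. Let $a'$ be obtained from $a$ by decreasing $a_{ii}$ for some $i\in T$. Then all psd completions of $a'$ have corank at most $k$.
\end{lemma}

\begin{proof}
Suppose that $X'\in S(G,a')$ has corank at least $k+1$. For some $t>0$, the matrix $X=X'+te_ie_i^T$ lies in $S(G,a)$. Its kernel $U=\{u\in\ker X':u_i=0\}$ has dimension at least $k$, hence exactly $k$. Since $|N(i)|>k$, some nonzero vector $w$ supported on $N(i)$ is orthogonal to $U$. The matrix $Z=e_iw^T+we_i^T$ is a nonzero member of $W(G)_U$. Thus $X+\theta Z\in S(G,a)$ for small $\theta>0$. For the largest such $\theta$ the corank exceeds $k$, a contradiction.
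\qed\end{proof}

We now shorten all these vectors as far as possible, as in minimum trace factor analysis.

\begin{lemma}\label{lemtrace}
If $c(W(G))\le k$, there is a matrix $M\succeq 0$ with $M\perp W(G)$ and $M_{ii}>0$ for all $i\in T$, whose rank $\rho$ satisfies $c(W(G)_{\ran M})\le k-\rho$.
\end{lemma}

\begin{proof}
Let $A\succ 0$ attain $c(W(G))$. Minimize $\sum_{i\in T}X_{ii}$ over all $X\succeq 0$ with
$$X_{ij}=A_{ij}\ \ (ij\in E),\qquad X_{ii}=A_{ii}\ \ (i\notin T),\qquad X_{ii}\le A_{ii}\ \ (i\in T).$$
The feasible region is compact and the program is strictly feasible. Let $X$ be an optimal solution and $M$ an optimal dual slack matrix. Then $M\succeq 0$, $MX=0$, $M$ vanishes on the non-edges, and $M_{ii}\ge 1$ for $i\in T$. Applying Lemma \ref{lemshrink} to one node of $T$ at a time shows that all matrices in $F(W(G),X)$ have corank at most $k$. Now use Lemma \ref{lembasic}(b).
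\qed\end{proof}

When $T$ is a clique of $G$ we need no assumption on the Gram dimension. For $T=\emptyset$, the next lemma says that $\nu^=(G)$ exceeds the minimum degree. That case is a variant of Hall's Delta Theorem \cite{Hall}, whose proof also uses a greedy ordering. Removing one vector at a time corresponds to the successive projections in \cite{BSSV}.

\begin{lemma}\label{lemgreedy}
If $T$ is stable in $H$, then $r(W(G))\le k$.
\end{lemma}

\begin{proof}
If $k=0$, then $H$ has no edge. Let $k\ge 1$, and let $J_1$ be a maximal stable set of $H$ containing $T$. For $2\le j\le k$, set $J_j=J_{j-1}\cup I_j$, where $I_j$ is a maximal $H$-stable subset of
$$\{i\notin J_{j-1}:\ |N(i)\cap J_{j-1}|=j-1\}.$$
By maximality and induction on $j$,
\begin{equation}\label{eqnested}
|N(i)\cap J_j|\ge j\quad\text{for all }i\notin J_j.
\end{equation}
Choose vectors $u_1,\ldots,u_k$, where $u_j$ has support $J_j$ and all the nonzero entries are algebraically independent. Set $W_0=W(G)$ and $W_j=\{Z\in W_{j-1}:Zu_j=0\}$.

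Suppose that $i\notin J_j$ and $|N(i)\cap J_j|=j$. By (\ref{eqnested}) we can list $N(i)\cap J_j$ as $l_1,\ldots,l_j$ with $l_h\in J_h$. The restrictions of $u_1,\ldots,u_j$ to these nodes then form a square matrix with nonzero diagonal, which is nonsingular by algebraic independence. Hence
\begin{equation}\label{eqrow}
Z_{il}=0\quad\text{for all }l\in J_j\text{ and }Z\in W_j.
\end{equation}

It follows by induction on $j$ that every $Z\in W_{j-1}$ vanishes on $J_j\times J_j$. Indeed, $J_1$ and $I_j$ are stable in $H$, and (\ref{eqrow}) covers $I_j\times J_{j-1}$. Thus $u_ju_j^T\perp W_{j-1}$, and Corollary \ref{corface} gives $r(W_{j-1})\le 1+r(W_j)$.

Finally, a node $i\notin J_k$ is not in $T$. By (\ref{eqnested}) it has exactly $k$ neighbors in $H$, all in $J_k$. By (\ref{eqrow}), row $i$ of every $Z\in W_k$ vanishes. So $W_k=0$ and $r(W_0)\le k$.
\qed\end{proof}

\subsection{Proof of Theorem \ref{thmgap}}

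Set $k=n-\gd(G)=c(W(G))$, so that $\gd(G)-\nu^=(G)=r(W(G))-k$. If $\alpha\le 1$, then $T$ is stable in $H$ and Lemma \ref{lemgreedy} gives equality.

In general, let $M$ and $\rho$ be as in Lemma \ref{lemtrace}. A stable set of $G$ inside $T$ indexes a diagonal principal submatrix of $M$ with positive diagonal, so $\rho\ge\alpha$. The space $W(G)_{\ran M}$ is hollow. By Corollary \ref{corface} and Lemma \ref{lemtwice},
$$r(W(G))\le\rho+(k-\rho)+\max\{0,k-\rho-1\}\le k+\max\{0,k-\alpha-1\}.$$
This proves Theorem \ref{thmgap}. Part (ii) of the Main Theorem follows by considering the cases $\alpha\le 1$ and $\alpha\ge 2$, and using (\ref{chain}).\qed

\begin{corollary}
Equality holds throughout (\ref{chain}) unless $6\le\gd(G)\le n-4$. In particular, it holds for all graphs on at most nine nodes.
\end{corollary}

\begin{example}\label{exconf}
Take the bipartite incidence graph of an abstract point-line configuration, attach four pendant edges to each node, and let $G$ be the complement of the result. By part (ii), $\gd(G)\ge n-3$ if and only if $W(G)$ has a nonsingular zero $P\in\oR^{n\times 3}$.

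A row of $P$ indexed by a point or a line cannot vanish, since otherwise a matrix $Z$ as in Lemma \ref{lemshrink} would annihilate $P$. The rows of the pendant nodes may be taken to be zero. Hence $\gd(G)\ge n-3$ exactly when the points and lines can be placed in the real projective plane, not necessarily distinct, so that the incidence equations hold and have independent gradients.
\end{example}

\section{The parameter $\nu^=(G)$ and the Gram dimension of joins}\label{secjoin}

In Lemma \ref{lemtwice} we paid one dimension to cancel the functional $b$. Nothing has to be paid if $b$ can be chosen to vanish on the space of interest.

\begin{lemma}\label{lemslack}
Let $W\subseteq W'$ and $c(W')\le k$. Suppose that $W'_U\ne W_U$ for every subspace $U$ of dimension less than $k$. Then $r(W)\le k$.
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$, then $W'=0$. Otherwise $W'\ne W$, so some nonzero functional $b$ on $W'$ vanishes on $W$. Let $M$ and $\rho$ be given by Lemma \ref{lembasic}(c) applied to $W'$, and set $U=\ran M$. The pair $W_U\subseteq W'_U$ satisfies the hypotheses with $k-\rho$ in place of $k$. As $M\perp W$, Corollary \ref{corface} gives $r(W)\le\rho+(k-\rho)$.
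\qed\end{proof}

\noindent{\em Proof of part (iii) of the Main Theorem.}
Set $G'=G\vee 2K_k$. This graph has $n+2k$ nodes and is contained in a clique sum of two copies of $K_{n+k}$, so $\gd(G')\le n+k$ by \cite{LV12}. The space $W'=W(G')$ consists of the matrices
$$\begin{pmatrix}Z&0&0\\0&0&R\\0&R^T&0\end{pmatrix},\qquad Z\in W(G),\ R\in\oR^{k\times k}.$$

Suppose that $\nu^=(G)\ge n-k$, and let $P\in\oR^{n\times k}$ be a nonsingular zero for $W(G)$. Appending the blocks $I_k$ and $0$ below $P$ gives a nonsingular zero for $W'$. So $\nu^=(G')\ge n+k$, and (\ref{chain}) gives $\ed(G')+1=\gd(G')=n+k$. By (\ref{chain}) again, $\ed(G')=n+k-1$ implies $\gd(G')=n+k$.

Finally, suppose that $\gd(G')=n+k$, that is, $c(W')=k$. Let $W\subseteq W'$ be defined by $R=0$. If $\dim U<k$, there are nonzero vectors $x,y\in\oR^k$ orthogonal to the projections of $U$ onto the second and third block of coordinates, respectively. The choice $Z=0$, $R=xy^T$ gives a member of $W'_U\setminus W_U$. By Lemma \ref{lemslack}, $W$ has a nonsingular zero with $k$ columns. Its first $n$ rows form a nonsingular zero for $W(G)$, so $\nu^=(G)\ge n-k$.\qed

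\section{Concluding remarks}\label{secconcl}

We have not decided whether $\gd(G)=\nu^=(G)$, or whether $\ed(\nabla G)=\ed(G)+1$, for all graphs. By the Main Theorem, the first equality for a given graph $G$ is equivalent to each of the following statements, where $k=n-\gd(G)$:
\begin{itemize}
\item[--] some $G$-partial matrix has a continuous $k$-certificate;
\item[--] $\gd(G\vee 2K_k)=n+k$.
\end{itemize}

A proof of either statement has to use more about $W(G)$ than Section \ref{seccert} does. For the space $W$ of all matrices of trace zero, $c(W)=n-1$ while $r(W)=n$. So continuity cannot be dropped from Theorem \ref{thmcert}. For $n=2$ the obstruction is the M\"obius band formed by the kernels over the boundary of a disc, which is the exceptional case in Lemma \ref{lemone}.

The next case is to decide whether $c(W)\le 2$ implies $r(W)\le 2$ for hollow spaces. By the proof of Theorem \ref{thmgap}, this would extend the equality to all graphs with $\gd(G)\ge n-4$.

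\begin{thebibliography}{99}

\bibitem{Bar01} A. Barvinok. A remark on the rank of positive semidefinite matrices subject to affine constraints. \emph{Discrete Comput. Geom.} 25:23--31, 2001.

\bibitem{Belk} M. Belk. Realizability of graphs in three dimensions. \emph{Discrete Comput. Geom.} 37:139--162, 2007.

\bibitem{BC} M. Belk and R. Connelly. Realizability of graphs. \emph{Discrete Comput. Geom.} 37:125--137, 2007.

\bibitem{BSSV} G. Blekherman, R. Sinn, G.G. Smith and M. Velasco. Sums of squares and quadratic persistence on real projective varieties. \emph{J. Eur. Math. Soc.} 24:925--965, 2022.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BH} A. Borel and A. Haefliger. La classe d'homologie fondamentale d'un espace analytique. \emph{Bull. Soc. Math. France} 89:461--513, 1961.

\bibitem{BW} J.M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83:495--530, 1981.

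\bibitem{CGT} R. Connelly, S.J. Gortler and L. Theran. Affine rigidity and conics at infinity. \emph{Int. Math. Res. Not.}, 2018.

\bibitem{FL} S. Friedland and R. Loewy. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. \emph{Pacific J. Math.} 62:389--399, 1976.

\bibitem{GJK} E. Gutkin, E.A. Jonckheere and M. Karow. Convexity of the joint numerical range: topological and differential geometric viewpoints. \emph{Linear Algebra Appl.} 376:143--171, 2004.

\bibitem{Hall} H.T. Hall. The Delta Theorem: a dimension bound for faithful orthogonal graph representations. Preprint, 2026.

\bibitem{Hir} H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. \emph{Ann. of Math.} 79:109--326, 1964.

\bibitem{H03} H. van der Holst. Two tree-width-like graph invariants. \emph{Combinatorica} 23:633--651, 2003.

\bibitem{LV12} M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. arXiv:1204.0734, 2012.

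\bibitem{LV13} M. Laurent and A. Varvitsiotis. Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property. arXiv:1301.6616, 2013.

\bibitem{OT} R. Oba and S. Tanigawa. Super stable tensegrities and the Colin de Verdi\`ere number $\nu$. arXiv:2212.04556, 2022.

\end{thebibliography}

\end{document}
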